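\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pt}{\mathcal{P}_{\tau}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fro}[1]{\|#1\|_{\rm Fro}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\CP}{CP}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}

\begin{document}
\title{Robust Additive Covariances and Multiple Signal Classification via L\'evy Measure Transformation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multiple signal classification (MUSIC) works because the covariance is additive over independent terms. We ask whether a robust matrix can keep this property. We first show that no statistic of finite order with a fixed bounded kernel preserves the noise subspace for all noises with i.i.d., possibly non-circular, entries. This covers the measure-transformed covariance of Todros and Hero, with any fixed weight that meets their robustness condition. Next, on the distributions whose characteristic function has no zero in a given ball, we determine all matrix functionals that are additive, weakly continuous and confined to the span of the data. They arise by applying a band-limited weight to a signed L\'evy measure instead of the probability measure. Each has a bounded influence function, and only the zero functional is always positive semidefinite. An explicit choice gives a MUSIC algorithm that is root-$N$ consistent for signals of bounded kurtosis in every spherical noise, every i.i.d.\ sensor noise, and their independent sums. No moment of the noise is needed. For weak signals of comparable strength, an unstructured subspace of at most half the array dimension, and sufficiently many snapshots, its risk is within a constant factor of the minimax risk in Gaussian noise of the same quantile level.
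\end{abstract}

\section{Introduction}
The MUSIC algorithm \cite{Schmidt} reads the directions of arrival (DOAs) of several sources from the eigenvectors of a covariance matrix. It rests on three facts. Covariances of independent terms add, the covariance of the signal is confined to the signal subspace, and the covariance of white noise is a multiple of the identity. In impulsive noise the covariance is hard to estimate or does not exist, and many substitutes have been proposed.

In \cite{TN} and \cite{LM}, fractional lower-order statistics are used. Their analysis assumes $\alpha$-stable noise, together with jointly stable or circular signals. In \cite{SS}, the data are first passed through a zero-memory nonlinearity, which can move the noise subspace. The sign and rank covariances of \cite{VOK} are justified for spherical noise. The theory of M-estimators \cite{OTKP}, and the large-array results of \cite{Couillet} and \cite{WYH}, assume that the noise or the whole snapshot is elliptical.

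In \cite{TH}, Todros and Hero reweight the probability distribution of the data by a measure transformation (MT) function $u$, and take the covariance under the new distribution. This MT-covariance has a bounded influence function when $u(x)$ and $u(x)\|x\|^2$ are bounded. For a Gaussian $u$ they obtain the subspace structure without specifying the signal distribution, under a spherical noise assumption. However, a vector with independent entries is spherical only if it is Gaussian. Impulses that strike the sensors independently are therefore excluded.

The underlying difficulty is the loss of additivity. Nordhausen and Tyler \cite{NT} pointed out that this loss invalidates robust plug-in versions of factor analysis and related methods. Virta \cite{Virta} proved that no affine equivariant, positive definite scatter functional is both additive and weakly continuous. By a theorem of Hal\'asz, extended by Mattner \cite{Mattner99}, \cite{Mattner04}, zero is the only continuous additive functional on the set of all distributions on the line.

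In this paper, we show that robust additive covariances exist once a scale is fixed, and we find all of them. The results are as follows.
\begin{enumerate}
\item No expectation of a fixed bounded function of finitely many snapshots preserves the noise subspace for all symmetric i.i.d.\ sensor noises, even with one source (Theorem~\ref{ThNo}).
\item On the distributions whose characteristic function has no zero in a given ball, the additive, weakly continuous functionals that respect subspaces are exactly the band-limited transforms of a signed L\'evy measure (Theorem~\ref{ThClass}). Every distribution lies in this class if the ball is small enough.
\item One such functional restores the structure needed by MUSIC for signals with a non-singular covariance, in every noise that is white in the sense of Definition~\ref{DefWhite} (Theorem~\ref{ThStruct}). The noise need not have moments.
\item With $p$ sensors, $q$ sources of bounded kurtosis and a fixed signal-to-noise ratio (SNR), the resulting subspace estimate has mean squared error $O(pq/N)$ once the number $N$ of snapshots exceeds a multiple of $p\log p$. The noise level is measured by a quantile, and the scale is chosen from the data. This is minimax optimal for an unstructured subspace, $q\le p/2$, and weak signals of comparable strength (Theorems~\ref{ThRisk} and~\ref{ThAdapt}).
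\end{enumerate}

Logarithms of characteristic functions have been used for related purposes. Their Hessians at single frequencies appear in source separation \cite{Yeredor}, \cite{GVX}. These matrices are additive and respect subspaces, but they involve second moments. Values of the logarithm give the robust scale of \cite{MHL}, the codifference \cite{ST}, and the deconvolution estimator of \cite{BTT} for Gaussian signals. The matrices built from such values need not have low rank for a non-Gaussian low-rank signal. Our explicit construction is a smoothed form of the Hessian. Theorem~\ref{ThClass} is a counterpart, without moments, of Mattner's characterization of the cumulants \cite{Mattner99}. The use of Wiener's lemma to obtain signed L\'evy measures comes from the theory of quasi-infinite divisibility \cite{LPS}, \cite{Berger}.

Section~\ref{SecFrame} contains the impossibility result and the classification. Section~\ref{SecAlg} develops the algorithm. Section~\ref{SecOther} treats coherent signals and other models, Section~\ref{SecEx} works out the stable case, and Section~\ref{SecConc} concludes. The Appendix contains the proofs.

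\section{Robust additive covariances}\label{SecFrame}
We write $\ip{t}{x}=t^Hx+x^Ht$ and $\F\mu(t)=\int e^{i\ip{t}{x}}d\mu(x)$. A random vector $X$ with distribution $P$ has characteristic function $\phi_X=\phi_P=\F P$, and $X'$ denotes an independent copy of it. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\lesssim$ hides an absolute constant.

\subsection{Array model}
We observe $N$ i.i.d.\ snapshots $X(1),\dots,X(N)$ of
\begin{equation}\label{model}
X=AS+W\in\C^p,\qquad p\ge2,
\end{equation}
where $A\in\C^{p\times q}$ has known rank $q$, $1\le q<p$, and the signal $S$ is independent of the noise $W$. Let $\Pi$ be the orthogonal projector onto the range of $A$. Unless stated otherwise, $S$ has zero mean and a non-singular covariance. The non-zero eigenvalues of $\Sigma={\rm Cov}(AS)$ are $\lambda_1\ge\dots\ge\lambda_q$. In DOA estimation $A=[a(\theta_1),\dots,a(\theta_q)]$, where $\theta$ ranges over an interval and any $p$ steering vectors $a(\theta)$ with distinct DOAs are linearly independent.

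\begin{Definition}\label{DefWhite}
The noise is \emph{white} if $|\phi_W|$ is invariant under a group $\mathcal G$ of unitary matrices that has no invariant complex subspace other than $\{0\}$ and $\C^p$.
\end{Definition}

The group need not be known. The signed permutation matrices show that spherical noise, noise with i.i.d.\ entries of any distribution, and independent sums of these are all white. A white noise with second moments has a scalar covariance, that is, a multiple of $I$. Scalar covariance alone would be too weak a condition for robust methods, since adding rare large impulses shows that such distributions are weakly dense among all distributions.

The finite-sample results use the following kurtosis condition: $S$ has finite fourth moments and, for some $\kappa\ge3$,
\begin{equation}\label{kurt}
\E\ip{z}{S}^4\le\kappa\,(\E\ip{z}{S}^2)^2\qquad\text{for all }z\in\C^q .
\end{equation}
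Linear mixtures of independent Gaussian, PSK and square QAM sources satisfy it with $\kappa=3$, because their real projections have non-positive fourth cumulants.

\subsection{Limits of transforming the probability measure}
A \emph{bounded statistic of order $m$} is a functional
\begin{equation}\label{ustat}
M(X)=\E\,K(X(1),\dots,X(m)),
\end{equation}
where $K$ is a bounded measurable function with values in the Hermitian $p\times p$ matrices. Examples are the sign and rank covariances, the covariance after a fixed bounded nonlinearity, and the mean of a projector computed from a block of fixed size, as in \cite{CYC}. The MT-covariance of \cite{TH} is a positive multiple of
\[
\E\big[u(X)u(X')(X-X')(X-X')^H\big].
\]
This is a bounded statistic of order two whenever $u(x)$ and $u(x)\|x\|^2$ are bounded.

A \emph{test model} is a single-source model $X=a(\theta)S+W$ in which $W$ has i.i.d.\ entries, and $S$ and $W_1$ have even densities on $\C$ with finite moments of all orders.

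\begin{Theorem}\label{ThNo}
Let $M$ be a bounded statistic of any order. If $a(\theta)$ is an eigenvector of $M(X)$ in every test model, then $M(X)$ is scalar in every test model. In particular, the noise subspace cannot be an eigenspace of $M(X)$ in all test models. [Proof in Appendix~\ref{AppNo}.]
\end{Theorem}

The ordinary covariance works in every test model, so boundedness is essential. The test models include non-circular noise. The theorem does not cover kernels that are tuned to the distribution, such as those of M-estimators.

\subsection{L\'evy measure transform}
Fix a scale $\tau>0$ and let $B_\tau=\{t:\|t\|\le1/\tau\}$. Let $\Pt$ be the set of distributions whose characteristic function has no zero in $B_\tau$. It is closed under convolution, and every distribution belongs to $\Pt$ for all large $\tau$.

\begin{Definition}
A \emph{local L\'evy measure} of $P$ is a finite signed measure $\nu_P$ such that, on a neighborhood of $B_\tau$,
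\begin{equation}\label{levy}
\phi_P(t)=\exp\int\big(e^{i\ip{t}{x}}-1\big)\,d\nu_P(x).
\end{equation}
A function $k$ on $\C^p$ is \emph{admissible} if it is bounded and continuous, $k(0)=0$, and its distributional Fourier transform is supported in $B_\tau$.
\end{Definition}

\begin{Proposition}\label{PropLevy}
Every $P\in\Pt$ has a local L\'evy measure. If $P$ is concentrated on a complex subspace, then $\nu_P$ can be chosen concentrated on that subspace. For admissible $k$, the integral $\int k\,d\nu_P$ does not depend on the choice of $\nu_P$. [Proof in Appendix~\ref{AppLevy}.]
\end{Proposition}

Infinite divisibility is not assumed. Since local L\'evy measures add under convolution, reweighting them does not destroy additivity.

\subsection{The L\'evy-measure-transformed covariance}
Consider the following properties of a map $T$ from $\Pt$ to the Hermitian $p\times p$ matrices.
\begin{itemize}
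\item[(A1)] $T(P*Q)=T(P)+T(Q)$.
\item[(A2)] $T$ is continuous under weak convergence.
\item[(A3)] If $P$ is concentrated on a complex subspace, the range of $T(P)$ lies in that subspace.
\end{itemize}
The covariance has properties (A1) and (A3), whereas (A2) expresses robustness. The influence function ${\rm IF}(y;P)$ is the right derivative of $T((1-\epsilon)P+\epsilon\delta_y)$ at $\epsilon=0$.

\begin{Theorem}[Classification]\label{ThClass}
\leavevmode
\begin{enumerate}
\item $T$ satisfies (A1) and (A2) if and only if $T(P)=\int k\,d\nu_P$ for an admissible Hermitian-valued function $k$. This function is unique.
\item Such a $T$ satisfies (A3) if and only if $k(x)=u(x)xx^H$ for a real function $u$, that is,
\begin{equation}\label{lmt}
T(P)=\int xx^Hu(x)\,d\nu_P(x).
\end{equation}
\item Under (A1) and (A2), ${\rm IF}(y;P)$ exists and is bounded in $y$ for every $P\in\Pt$. If $k$ vanishes at infinity, so does ${\rm IF}(\cdot\,;P)$.
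\item If $T$ satisfies (A1)--(A3) and $T(P)\succeq0$ for all $P\in\Pt$, then $T=0$.
\end{enumerate}
[Proof in Appendix~\ref{AppClass}.]
\end{Theorem}

We call (\ref{lmt}) a L\'evy-measure-transformed (LMT) covariance. Boundedness of $u(x)\|x\|^2$, which is part of a sufficient condition in \cite{TH}, is necessary here. The further requirement is a band limit, which excludes the Gaussian MT-function. By part~4, positivity of the signal term must come from a condition on the signal.

\section{The Bessel LMT-MUSIC}\label{SecAlg}
\subsection{The Bessel MT-function}
Put $b=p+4$, and let $\xi\in\C^p$ have density $\chi(t)\propto(1-\|t\|^2)_+^{b}$. Write $\nabla^2f$ for the matrix with entries $\partial^2f/\partial\bar t_j\partial t_l$. Then $\nabla^2\chi=\chi G$ on the open unit ball, where
\[
G(t)=\frac{b(b-1)}{(1-\|t\|^2)^2}\,tt^H-\frac{b}{1-\|t\|^2}\,I .
\]
For a bounded real function $f$ on $B_\tau$, and for $X$ with distribution in $\Pt$, define
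\begin{equation}\label{Cdef}
\Lambda_\tau f=\tau^2\,\E[f(\xi/\tau)G(\xi)],\qquad C_\tau(X)=\Lambda_\tau(-\log|\phi_X|).
\end{equation}
If $f$ is twice continuously differentiable, integration by parts gives
\begin{equation}\label{parts}
\Lambda_\tau f=\E[(\nabla^2f)(\xi/\tau)].
\end{equation}
In (\ref{Cdef}) both derivatives fall on $\chi$, so $X$ needs no moments.

\begin{Proposition}\label{PropBessel}
$C_\tau$ is the LMT-covariance with MT-function $u(x/\tau)$, where
\[
u(x)=\E\cos\ip{\xi}{x}=(2p+4)!\,\frac{J_{2p+4}(2\|x\|)}{\|x\|^{2p+4}}
\]
and $J_{2p+4}$ is a Bessel function of the first kind. It satisfies (A1)--(A3), and its influence function is bounded and vanishes at infinity. For unitary $U$ and $x\in\C^p$, $C_\tau(UX+x)=UC_\tau(X)U^H$. If $X$ has second moments, then $C_\tau(X)\to{\rm Cov}(X)$ as $\tau\to\infty$, with equality at every $\tau$ when $X$ is Gaussian. [Proof in Appendix~\ref{AppStruct}.]
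\end{Proposition}

\subsection{The Bessel LMT-covariance for white noise}
For a given $\kappa$, the following condition on the scale involves only the distribution of the observations:
\begin{equation}\label{scale}
1-|\phi_X(t)|^2\le\frac1{3\kappa}\qquad\text{for all }t\in B_\tau .
\end{equation}
It holds for all large $\tau$ because $\phi_X$ is continuous.

\begin{Theorem}\label{ThStruct}
Suppose that (\ref{model}) holds with white noise, and that the distribution of $X$ is in $\Pt$. Then, for a real number $\varsigma$,
\begin{equation}\label{struct}
C_\tau(X)=C_\tau(AS)+\varsigma I,\qquad C_\tau(AS)=\Pi\,C_\tau(AS)\,\Pi .
\end{equation}
This identity needs no moments of $S$ or $W$. If $S$ has a non-singular covariance, then $C_\tau(AS)\succeq\Sigma/2$ for all large $\tau$. If (\ref{kurt}) and (\ref{scale}) hold, then
\begin{equation}\label{gap}
C_\tau(AS)\succeq\Sigma/2\qquad\text{and}\qquad\tau^2\ge4\kappa\lambda_1 .
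\end{equation}
[Proof in Appendix~\ref{AppStruct}.]
\end{Theorem}

Under (\ref{gap}), the noise subspace is exactly the eigenspace of the smallest eigenvalue of $C_\tau(X)$. There is no bias to be removed by letting $\tau$ grow with $N$.

\subsection{The empirical LMT-covariance}
Let $\hat\phi(t)=N^{-1}\sum_ne^{i\ip{t}{X(n)}}$ and
\begin{equation}\label{Chat}
\hat C_\tau=\Lambda_\tau\big(-\log\max\{|\hat\phi|,1/2\}\big).
\end{equation}
We call the sample \emph{$\epsilon$-corrupted} if at most $\epsilon N$ snapshots have been replaced by arbitrary vectors, which may depend on the whole sample.

\begin{Proposition}\label{PropEst}
Let $X$ have any distribution with $|\phi_X|\ge1/2$ on $B_\tau$, and let $0<\delta<1$. For an $\epsilon$-corrupted sample, with probability at least $1-\delta$,
\[
\fro{\hat C_\tau-C_\tau(X)}\le18p\tau^2\left(\frac{1+\sqrt{2\log(1/\delta)}}{\sqrt N}+2\epsilon\right).
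\]
[Proof in Appendix~\ref{AppEst}.]
\end{Proposition}

\subsection{The Bessel LMT-MUSIC algorithm}
Let $\hat\Pi$ be the projector onto $q$ leading eigenvectors of $\hat C_\tau$, and put $\Delta=\hat\Pi-\Pi$. The DOA estimates are the $q$ deepest local minima of $\hat d(\theta)=\|(I-\hat\Pi)a(\theta)\|^2$.

Suppose that (\ref{struct}) holds with $C_\tau(AS)\succeq\gamma\Pi$ for some $\gamma>0$. We have $\tr(\hat C_\tau\Delta)\ge0$, while
\[
-\tr(C_\tau(X)\Delta)=\tr\big(C_\tau(AS)(I-\hat\Pi)\big)\ge\gamma\tr\big(\Pi(I-\hat\Pi)\big)=\frac\gamma2\fro{\Delta}^2 .
\]
This gives the curvature inequality of \cite{VuLei},
\begin{equation}\label{curv}
\frac\gamma2\fro{\Delta}^2\le\tr\big((\hat C_\tau-C_\tau(X))\Delta\big).
\end{equation}
Together with Theorem~\ref{ThStruct} and Proposition~\ref{PropEst}, it shows that $\Delta=O_P(N^{-1/2})$ for uncorrupted data. This holds for every white noise, every signal with a non-singular covariance, and every sufficiently large fixed $\tau$.

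The DOA estimates inherit this rate under the usual regularity conditions: $a(\cdot)$ is $C^2$ on a compact interval, the $\theta_j$ are interior points, and $(I-\Pi)\dot a(\theta_j)\ne0$. Indeed, $d(\theta)=\|(I-\Pi)a(\theta)\|^2$ then vanishes only at the $\theta_j$ and has a positive second derivative there. Also, $\hat d-d=O(\|\Delta\|)$ in the $C^2$ norm. For small $\Delta$, the function $\hat d$ is thus uniformly convex near each $\theta_j$ and bounded away from zero elsewhere, and its slope at $\theta_j$ is $O(\|\Delta\|)$.

The symmetry of the noise gives a better dependence on $p$ than Proposition~\ref{PropEst} alone.

\begin{Theorem}\label{ThRisk}
There is an absolute constant $c_0$ with the following property. Suppose that (\ref{model}) holds with white noise, that (\ref{kurt}) and (\ref{scale}) hold for a fixed $\tau$, and put $\rho=\tau^2/\lambda_q$. If the sample is $\epsilon$-corrupted and $N\ge c_0\rho^2p\log(2p)$, then
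\[
\E\fro{\hat\Pi-\Pi}^2\lesssim\rho^2\Big(\frac{pq}{N}+p^2\epsilon^2\Big).
\]
[Proof in Appendix~\ref{AppRisk}.]
\end{Theorem}

For a given $\tau$, the estimate can be computed in polynomial time by averaging over $p^3N$ independent draws of $\xi$ in (\ref{Chat}). By Lemma~\ref{LemNorm} in Appendix~\ref{AppEst}, $\E\fro{G(\xi)}^2\le81p^4$. The added mean squared error in $\hat C_\tau$ is therefore at most $81p\tau^4/N$, which the proof of Theorem~\ref{ThRisk} absorbs.

\subsection{Choosing the scale parameter}
Let $L=\lfloor N/4\rfloor$, and define
\[
\hat\omega(\tau)=\max_{t\in B_\tau}\frac1L\sum_{n=1}^L\min\Big\{2,\tfrac12\ip{t}{X(2n)-X(2n-1)}^2\Big\},\qquad
\hat\tau=\inf\Big\{\tau>0:\hat\omega(\tau)\le\frac1{4\kappa}\Big\}.
\]
If the infimum is zero, put $\hat\tau=1$. We compute $\hat\Pi$ at scale $\hat\tau$ from the remaining $N-2L$ snapshots. This procedure uses only $q$ and $\kappa$. The maximization over $t$ is not convex, and we make no claim about its cost.

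We say that the noise has \emph{level $\sigma$} if
\[
\Pr\big(|v^H(W-W')|>\sigma\big)\le\frac1{24\kappa}\qquad\text{for all unit vectors }v .
\]
Every noise has a finite level. For heavy-tailed i.i.d.\ entries, it can grow with $p$.

\begin{Theorem}\label{ThAdapt}
There are absolute constants $c_1,c_2$ such that the following holds for uncorrupted data.
\begin{enumerate}
\item Suppose that (\ref{model}) and (\ref{kurt}) hold with white noise of level $\sigma$, and put $\rho_0=\kappa(\lambda_1+\sigma^2)/\lambda_q$. If $N\ge c_1\rho_0^2\,p\log(2p)$, the estimate at scale $\hat\tau$ satisfies
\[
\E\fro{\hat\Pi-\Pi}^2\lesssim\rho_0^2\,\frac{pq}{N}.
\]
\item Let $\kappa=3$, $q\le p/2$, $0<\lambda\le\sigma^2$ and $N\ge c_2(\sigma^4/\lambda^2)\,p\log(2p)$. Consider all models in part~1 with $\lambda\le\lambda_q\le\lambda_1\le2\lambda$ and no structure imposed on $A$. Up to absolute constants, the minimax value of $\E\fro{\hat\Pi-\Pi}^2$ over this class is
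\[
\frac{\sigma^4}{\lambda^2}\cdot\frac{pq}{N}.
\]
The same holds for its Gaussian subclass, and the estimate at scale $\hat\tau$ attains this value.
\end{enumerate}
[Proof in Appendix~\ref{AppAdapt}.]
\end{Theorem}

In this regime, no white noise is harder than Gaussian noise of the same level by more than a constant factor.

\section{Coherent signals and other models}\label{SecOther}
Additivity preserves more than the noise subspace.

\begin{Proposition}\label{PropOther}
Let $X=Y+W$, with $Y$ and $W$ independent and $W$ arbitrary, and suppose that (\ref{scale}) holds.
\begin{enumerate}
\item If $Y=AS$ and (\ref{kurt}) holds, then $C_\tau(X)-C_\tau(W)$ has the same range as $A$ and dominates $\Sigma/2$.
\item Let $Y=\sum_{j=1}^rd_js_j$, where $r$ is arbitrary, the $d_j$ are fixed non-zero vectors, and the $s_j$ are independent zero-mean scalars that satisfy (\ref{kurt}). Then
\[
C_\tau(X)=\sum_{j=1}^r\gamma_jd_jd_j^H+C_\tau(W),\qquad\gamma_j\ge\tfrac12\E|s_j|^2 .
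\]
\item If $W$ has independent entries, not necessarily identically distributed, then $C_\tau(W)$ is diagonal.
\end{enumerate}
[Proof in Appendix~\ref{AppStruct}.]
\end{Proposition}

By part~1 and Proposition~\ref{PropEst}, an additional $N$ noise-only snapshots give a root-$N$ subspace estimate in noise of any distribution and any spatial dependence.

In white noise, part~2 shows that $C_\tau(X)$ differs by a multiple of $I$ from the covariance of a Gaussian model with the same vectors $d_j$. When $r=1$ and $d_1$ is a combination of steering vectors, this is the coherent model, and it has the form required for spatial smoothing on a uniform linear array \cite{Pillai}. When $d_j=a(\theta_j)$, it has the form required by coarray methods for more sources than sensors \cite{Pal}.

\section{An example: stable signals}\label{SecEx}
Let $Y$ be $\alpha$-stable, $0<\alpha\le2$. Then $-\log|\phi_Y(t)|=\int|\ip{t}{s}|^\alpha d\mu(s)$ for a finite spectral measure $\mu$ on the unit sphere \cite{ST}.

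For a unit vector $s$, the variable $\ip{\xi}{s}$ has density $\chi_1(z)\propto(4-z^2)_+^{b+p-1/2}$. By (\ref{parts}), $\Lambda_1[g(\ip{\cdot}{s})]=ss^H\int g\chi_1''$ for smooth $g$. Uniform approximation extends this to continuous $g$. Hence
\[
C_\tau(Y)=c_\alpha\tau^{2-\alpha}\int ss^Hd\mu(s),\qquad c_\alpha=-2\alpha\int_0^2z^{\alpha-1}\chi_1'(z)\,dz>0 .
\]
Thus the LMT-covariance is proportional to the second moment of the spectral measure.

Now let $S$ be $\alpha$-stable and not concentrated on a proper complex affine subspace. Then $C_\tau(AS)$ is positive semidefinite of rank $q$ at every scale. By (\ref{struct}), (\ref{curv}) and Proposition~\ref{PropEst}, the subspace estimate is root-$N$ consistent in every white noise, provided that $|\phi_X|\ge1/2$ on $B_\tau$. Here neither the signal nor the noise needs to have a mean.

\section{Conclusion}\label{SecConc}
A fixed bounded statistic of finite order cannot preserve the noise subspace in all i.i.d.\ sensor noises. A band-limited transform of the L\'evy measure can, for signals with a non-singular covariance and at a sufficiently large scale. These transforms are the only functionals on $\Pt$ that are additive, weakly continuous and respect subspaces. The resulting algorithm attains the Gaussian minimax rate under the conditions of Theorem~\ref{ThAdapt}. We have not determined the optimal risk at high SNR, the optimal dependence on the corruption level, or the semiparametric efficiency bound for the DOAs.

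\appendix
\subsection{Proof of Theorem~\ref{ThNo}}\label{AppNo}
Subtracting $(\tr K)I/p$, we may assume that $K$ is traceless. In a test model $X$ is symmetric. We may therefore average $K$ so that it is invariant under permutations of its $m$ arguments and under a change of sign of any argument. Since $X$ has a density, it suffices to show that $K=0$ almost everywhere.

Put $n=mp$. Write $t\in\C^n$ in blocks as $(t_1,\dots,t_m)$, and in scalar coordinates as $(t^{(1)},\dots,t^{(n)})$. Define a matrix-valued tempered distribution $D$ by $D(\F f)=\int Kf$. It is traceless and has the same invariances as $K$. Let $\Gamma$ be the group of signed permutations of the $n$ coordinates, and let $\Gamma_1$ be the subgroup that changes the signs of whole blocks. For a steering vector $a$, let $\mathcal E_a$ be the complex linear space of matrices that have $a$ as an eigenvector.

\emph{Step 1: polarization.} For even integrable functions $\alpha,\beta$ on $\C$ with finite moments of all orders, put
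\[
f_{\alpha,\beta}(x)=\int\alpha(s)\prod_{l=1}^p\beta(x_l-a_ls)\,ds .
\]
The matrix $\int Kf_{\alpha,\beta}^{\otimes m}$ is homogeneous of degree $m$ in $\alpha$ and of degree $n$ in $\beta$. By hypothesis, it lies in $\mathcal E_a$ whenever $\alpha,\beta\ge0$.

Substitute $\alpha=\sum_{j\le m}y_j\alpha_j$ and $\beta=\sum_{l\le n}z_l\beta_l$, with $\alpha_j,\beta_l\ge0$. We obtain a polynomial in $(y,z)$ whose values on the positive orthant lie in $\mathcal E_a$. Hence its coefficient of $\prod y_j\prod z_l$ lies in $\mathcal E_a$. This coefficient is multilinear in the $\alpha_j$ and $\beta_l$, so it lies in $\mathcal E_a$ for all complex even Schwartz functions.

With $f_j=\F\alpha_j$ and $g_l=\F\beta_l$, the invariance of $D$ under block permutations shows that the coefficient equals
\[
m!\,D\Big(F_a(t)\sum_{\pi}\prod_{l=1}^ng_{\pi(l)}(t^{(l)})\Big),\qquad F_a(t)=\prod_{j=1}^mf_j(a^Ht_j),
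\]
where $\pi$ runs over all permutations of $\{1,\dots,n\}$. For a product $h=\bigotimes_lh_l$ and $g_l(z)=h_l(z)+h_l(-z)$, the sum over $\pi$ equals $\sum_{\gamma\in\Gamma}h\circ\gamma$. Products span a dense subspace of $C_c^\infty(\C^n)$. Therefore
\begin{equation}\label{polar}
D\Big(F_a\sum_{\gamma\in\Gamma}h\circ\gamma\Big)\in\mathcal E_a
\end{equation}
for all $h\in C_c^\infty(\C^n)$ and all even $f_j\in C_c^\infty(\C)$.

\emph{Step 2: a point of least symmetry.} Suppose that $D\ne0$. Choose $t^0\in\supp D$ whose stabilizer $\Gamma_0\subset\Gamma$ has the least possible order, and let $V$ be the subspace fixed by $\Gamma_0$. Let $O$ be an open ball centered at $t^0$, so small that $\gamma O\cap O=\emptyset$ for $\gamma\notin\Gamma_0$. The stabilizer of each point of $O$ is contained in $\Gamma_0$. By minimality, $O\cap\supp D\subset V$.

We claim that $D(h)=0$ if $h\in C_c^\infty(O)$ vanishes on $V$. Take $\zeta\in C_c^\infty(O)$ equal to one on $\supp h$. The distribution $\zeta D$ has compact support in $V$ and some finite order $r$. It corresponds to a bounded smooth function $K_\zeta$, the convolution of $K$ with a Schwartz function.

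A compactly supported distribution of order $r$ annihilates functions whose derivatives of order at most $r$ vanish on its support \cite[Theorem 2.3.3]{Hormander}. Thus $\ip{\cdot}{y}^{r+1}\zeta D=0$ for $y\perp V$. This says that $K_\zeta$ is a polynomial along every real line with direction $y$. Being bounded, it is constant along these lines, so $\ip{\cdot}{y}\zeta D=0$. By Taylor's formula, $h$ is a finite sum of smooth multiples of such linear forms. Hence $D(h)=(\zeta D)(h)=0$, as claimed.

Applying the claim to $h\circ\gamma-h$ gives
\begin{equation}\label{stab}
D(h\circ\gamma)=D(h)\qquad\text{for }h\in C_c^\infty(O),\ \gamma\in\Gamma_0 .
\end{equation}

\emph{Step 3: isolating the point.} Let $Z\subset\C^p$ be the finite set of vectors whose entries are, up to sign, coordinates of $t^0$. A non-zero vector is orthogonal to at most $p-1$ steering vectors. We can therefore choose $p+1$ steering vectors $a$ for each of which $z\mapsto a^Hz$ is injective on $Z$.

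For each of them, choose even functions $f_j$ equal to one near $\pm a^Ht_j^0$ and to zero near the other points of $a^HZ$. After shrinking $O$, each $F_a$ equals one on $\gamma^{-1}O$ if $\gamma^{-1}t^0\in\Gamma_1t^0$, and zero on $\gamma^{-1}O$ otherwise. The first case occurs exactly when $\gamma\in\Gamma_0\Gamma_1$.

Let $h\in C_c^\infty(O)$. By (\ref{stab}) and the invariance of $D$ under $\Gamma_1$, the matrix in (\ref{polar}) equals $|\Gamma_0\Gamma_1|\,D(h)$. So $D(h)$ has $p+1$ eigenvectors, any $p$ of which are independent. Expanding one of them in the others shows that all the eigenvalues coincide. Thus $D(h)$ is scalar, and it is zero because it is traceless. This contradicts $t^0\in\supp D$.\qed

\subsection{Proof of Proposition~\ref{PropLevy}}\label{AppLevy}
We use the local form of Wiener's lemma \cite{Reiter}: if $f\in L^1$ and $\F f$ has no zero on a compact set, then $\F f\cdot\F g=1$ on that set for some $g\in L^1$.

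\emph{Existence.} Let $B'$ be a closed ball centered at zero, larger than $B_\tau$, on which $\phi_P\ne0$. Apply the lemma to $f=P*g_0$, where $g_0$ is a Gaussian density, and put $h={\rm Re}(g*g_0)$. Then $h$ is real and integrable. Since $\phi_P(-t)=\overline{\phi_P(t)}$,
\begin{equation}\label{inverse}
\phi_P\cdot\F h=1\quad\text{on }B'.
\end{equation}
For a distribution $Q$, put $e_Q=(Q-P)*h$. If $Q_n\to P$ weakly, choose $Z_n\sim Q_n$ converging almost surely to $Z\sim P$. Continuity of translation in $L^1$ and dominated convergence give
\begin{equation}\label{eQ}
\|e_{Q_n}\|_1\le\E\|h(\cdot-Z_n)-h(\cdot-Z)\|_1\to0 .
\end{equation}
When $\|e_Q\|_1<1$, define
\begin{equation}\label{logseries}
\ell_Q=\sum_{j\ge1}\frac{(-1)^{j-1}}{j}\,e_Q^{*j},\qquad\text{so that}\quad\|\ell_Q\|_1\le-\log(1-\|e_Q\|_1).
\end{equation}
This real function has integral zero, and $\exp(\F\ell_Q)=1+\F e_Q=\phi_Q/\phi_P$ on $B'$. Hence $\phi_Q\ne0$ on $B'$, and $\nu$ is a local L\'evy measure of $P$ if and only if $\nu+\ell_Q$ is one of $Q$.

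By (\ref{eQ}), some compactly supported $Q$ has $\|e_Q\|_1<1$. In the interior of $B'$, the function $\phi_Q$ has a smooth logarithm that vanishes at zero. Multiply it by a smooth, real, even cutoff that is supported there and equals one near $B_\tau$. The product is the Fourier transform of a real Schwartz function with integral zero. That function is a local L\'evy measure of $Q$, so $P$ has one too.

If $P$ is concentrated on a subspace $V$, carry out this construction inside $V$. Both sides of (\ref{levy}) then depend only on the projection of $t$ onto $V$, so the identity holds near all of $B_\tau$.

\emph{Independence of the choice.} Let $k$ be bounded and continuous, with Fourier transform supported in $B_\tau$. For a finite signed measure $\mu$,
\begin{equation}\label{annih}
\F\mu=0\text{ near }B_\tau\quad\Longrightarrow\quad\int k\,d\mu=0 .
\end{equation}
To see this, take a real even Schwartz function $g$ whose Fourier transform equals one near $B_\tau$ and is supported where $\F\mu=0$. Then $k=k*g$ and $g*\mu=0$, and Fubini's theorem gives (\ref{annih}).

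For two local L\'evy measures $\nu,\nu'$ of $P$, put $\mu=\nu-\nu'-(\nu-\nu')(\C^p)\delta_0$. On a ball slightly larger than $B_\tau$, the function $\F\mu$ is continuous, takes values in $2\pi i\mathbb Z$, and vanishes at zero. So it vanishes on that ball. If $k(0)=0$, then (\ref{annih}) gives $\int k\,d\nu=\int k\,d\nu'$.\qed

\subsection{Proof of Theorem~\ref{ThClass}}\label{AppClass}
\emph{Part 1, sufficiency.} Additivity holds because $\nu_P+\nu_Q$ is a local L\'evy measure of $P*Q$. If $\|e_Q\|_1<1$, then
\begin{equation}\label{diff}
T(Q)-T(P)=\int k\,\ell_Q .
\end{equation}
Continuity follows from (\ref{eQ}) and (\ref{logseries}).

\emph{Part 1, necessity.} For a finite positive measure $\nu$, let $\CP(\nu)\in\Pt$ be the compound Poisson distribution, for which (\ref{levy}) holds at every $t$. Define $k(x)=T(\CP(\delta_x))$. Any representing function must be given by this formula, which proves uniqueness.

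By (A1), $k(0)=T(\delta_0)=0$. By (A2), $k$ is continuous. The map $c\mapsto T(\CP(c\delta_x))$ is additive and continuous on $[0,\infty)$, so it equals $ck(x)$. If $\|k(x_n)\|\to\infty$, then $\CP(\delta_{x_n}/\|k(x_n)\|)\to\delta_0$ while $T$ has norm one along this sequence. This contradicts (A2), so $k$ is bounded. Additivity gives
\begin{equation}\label{cp}
T(\CP(\nu))=\int k\,d\nu
\end{equation}
for finitely supported $\nu$. Weak approximation extends this to all finite positive $\nu$.

Next, suppose that $P_1,P_2\in\Pt$ have the same characteristic function on an open ball centered at zero of radius $r>1/\tau$. The normalized self-convolution of the indicator of the ball of radius $r/2$ is the characteristic function of some $Q\in\Pt$, and it vanishes for $\|t\|\ge r$. Then $P_1*Q=P_2*Q$, so $T(P_1)=T(P_2)$.

Let $\nu=\nu_+-\nu_-$ be any local L\'evy measure of $P$. The previous paragraph applies to $P*\CP(\nu_-)$ and $\CP(\nu_+)$. With (\ref{cp}), it gives $T(P)=\int k\,d\nu$.

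Finally, a real Schwartz function $f$ with $\F f=0$ near $B_\tau$ is a local L\'evy measure of $\delta_0$. Hence $\int kf=0$. Taking real and imaginary parts extends this to complex $f$. So the Fourier transform of $k$ is supported in $B_\tau$.

\emph{Part 2.} The distribution $\CP(\delta_x)$ is concentrated on $\C x$. Under (A3), the Hermitian matrix $k(x)$ is therefore a real multiple of $xx^H$. The converse follows from the subspace statement in Proposition~\ref{PropLevy}.

\emph{Part 3.} For $Q=(1-\epsilon)P+\epsilon\delta_y$ we have $e_Q=\epsilon(\delta_y-P)*h$ and $\|\ell_Q-e_Q\|_1=O(\epsilon^2)$. By (\ref{inverse}) and (\ref{annih}), $\int k\,(P*h)=k(0)=0$. Thus (\ref{diff}) gives
\begin{equation}\label{IF}
{\rm IF}(y;P)=\int k(x+y)h(x)\,dx .
\end{equation}
Its norm is at most $\|h\|_1\sup_x\|k(x)\|$. If $k$ vanishes at infinity, so does (\ref{IF}), by dominated convergence.

\emph{Part 4.} Fix a unit vector $v$, and put $V=v^\perp$ and $k_v=v^Hkv$. Let $P_s$ have density proportional to $e^{-\|z\|^2/s}$ on $V$. By (A3), $v^HT(P_s)v=0$. Positivity of $T$ then implies that $F_s(y)=v^H{\rm IF}(y;P_s)v\ge0$. By (\ref{IF}), (\ref{inverse}), and (\ref{annih}) applied to a translate of $k_v$,
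\[
k_v(y)=\int F_s(y+w)\,dP_s(w).
\]
Consequently, for $z\in V$ and a constant $c_s>0$,
\[
e^{\|z\|^2/s}k_v(y+z)=c_s\int_VF_s(y+w)\,e^{-\|w\|^2/s}e^{\ip{z}{w}/s}dw .
\]
The right side is convex in $z$. Letting $s\to\infty$ shows that $z\mapsto k_v(y+z)$ is convex on $V$. It is also bounded, so it is constant.

On the other hand, $k_v(y+z)=u(y+z)|v^Hy|^2$ tends to zero as $\|z\|\to\infty$, because $u(x)\|x\|^2$ is bounded. Since $p\ge2$, we have $V\ne\{0\}$, and the constant is zero. Hence $k_v=0$ for every $v$.\qed

\subsection{Proofs of Proposition~\ref{PropBessel}, Theorem~\ref{ThStruct} and Proposition~\ref{PropOther}}\label{AppStruct}
\emph{Proposition~\ref{PropBessel}.} On $B_\tau$ we have $-\log|\phi_P(t)|=\int(1-\cos\ip{t}{x})\,d\nu_P(x)$. By Fubini's theorem, $C_\tau=\int k\,d\nu_P$ with $k(x)=\Lambda_\tau(1-\cos\ip{\cdot}{x})$. Formula (\ref{parts}) gives $k(x)=u(x/\tau)xx^H$. The Bessel expression for $u$ is the standard Fourier transform of $\chi$.

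Since $\E G(\xi)=0$, we also have $k(x)=-\tau^2\E[\cos\ip{\xi/\tau}{x}\,G(\xi)]$. So $k$ is the Fourier transform of an integrable function supported in $B_\tau$. It is admissible and vanishes at infinity, and Theorem~\ref{ThClass} applies.

The relation $G(Ut)=UG(t)U^H$ gives
\begin{equation}\label{equiv}
\Lambda_\tau[f(U^H\cdot)]=U(\Lambda_\tau f)U^H,
\end{equation}
which proves equivariance. If $X$ has second moments, then $\nabla^2(-\log|\phi_X|)$ is continuous near zero and equals ${\rm Cov}(X)$ at zero. For Gaussian $X$ it is constant. The remaining claims follow from (\ref{parts}).\qed

\emph{Theorem~\ref{ThStruct}.} Put $Y=AS$. Since $\phi_X=\phi_Y\phi_W$, the distributions of $Y$ and $W$ are in $\Pt$. By (\ref{equiv}), $C_\tau(W)$ commutes with $\mathcal G$. Its eigenspaces are thus invariant, and it is scalar. Now (A1) and (A3) give (\ref{struct}). The claim for large $\tau$ holds because $C_\tau(Y)\to\Sigma$ and $\Sigma$ is positive definite on the range of $A$.

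Assume (\ref{kurt}) and (\ref{scale}). Put
\[
\tilde Y=Y-Y',\qquad\vartheta=\ip{t}{\tilde Y},\qquad w(t)=\E\vartheta^2,\qquad\psi(t)=|\phi_Y(t)|^2=\E\cos\vartheta .
\]
Then $\E\vartheta^4\le\frac{\kappa+3}{2}w^2\le\kappa w^2$. As $|\phi_Y|\ge|\phi_X|$, on $B_\tau$ we have
\[
\frac w2-\frac{\kappa w^2}{24}\le1-\psi\le\frac1{3\kappa}.
\]
This excludes the value $w=1/\kappa$. Since $w$ is continuous and $w(0)=0$, we conclude that $w<1/\kappa$ on $B_\tau$. The identity $w(t)+w(it)=8t^H\Sigma t$ now gives $\tau^2\ge4\kappa\lambda_1$.

With $g=\partial\psi/\partial\bar t$,
\[
\nabla^2\big(-\tfrac12\log\psi\big)=\frac{\E[\tilde Y\tilde Y^H\cos\vartheta]}{2\psi}+\frac{gg^H}{2\psi^2}.
\]
Let $Z=v^H\tilde Y$ for a vector $v$. Minkowski's inequality, applied to $({\rm Re}\,Z)^2+({\rm Im}\,Z)^2$, gives $\E|Z|^4\le\kappa(\E|Z|^2)^2$. By the Cauchy--Schwarz inequality,
\[
\E[|Z|^2\cos\vartheta]\ge\E|Z|^2-\tfrac12\E[|Z|^2\vartheta^2]\ge\Big(1-\frac{\kappa w}2\Big)\E|Z|^2\ge v^H\Sigma v .
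\]
Since $0<\psi\le1$, the Hessian above dominates $\Sigma/2$ throughout $B_\tau$. By (\ref{parts}), so does $C_\tau(Y)$.\qed

\emph{Proposition~\ref{PropOther}.} The proof of (\ref{gap}) did not use whiteness. It applies to any independent summand of $X$ that satisfies the kurtosis condition. Parts 1 and 2 follow from this, (A1) and (A3). For part~3, apply (A1) and (A3) to the decomposition of $W$ along the coordinate axes.\qed

\subsection{Proof of Proposition~\ref{PropEst}}\label{AppEst}
Write $\|f\|_\chi^2=\int|f(t/\tau)|^2\chi(t)\,dt$.

\begin{Lemma}\label{LemNorm}
If $M$ is Hermitian and $\fro{M}=1$, then $\E[\tr(MG(\xi))]^2\le81p^2$. Consequently, $\fro{\Lambda_\tau f}\le9p\tau^2\|f\|_\chi$ for real $f$.
\end{Lemma}
\begin{proof}
Write $\xi=\sqrt s\,\eta$, where $s\sim{\rm Beta}(p,b+1)$ and $\eta$ is independent of $s$ and uniform on the unit sphere. Write $M=M_0+\beta I/\sqrt p$, with $\tr M_0=0$ and $\fro{M_0}^2+\beta^2=1$. Then
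\[
\tr(MG(\xi))=\frac{b(b-1)s}{(1-s)^2}\,\eta^HM_0\eta+\frac{\beta}{\sqrt p}\Big(\frac{b(b-1)s}{(1-s)^2}-\frac{bp}{1-s}\Big).
\]
The variable $\eta^HM_0\eta$ has mean zero and variance $\fro{M_0}^2/(p(p+1))$. With $d_p=(p+b)(p+b-1)$, the beta integral gives
\[
\E\frac{s^j}{(1-s)^{j+2}}=d_p\,\frac{(p+j-1)!}{(p-1)!}\cdot\frac{(b-j-2)!}{b!},\qquad j=0,1,2 .
\]
Substitution yields
\[
\E[\tr(MG(\xi))]^2=d_p\left(\frac{b(b-1)}{(b-2)(b-3)}+\beta^2\,\frac{p\,b(b+1)}{(b-1)(b-2)(b-3)}\right).
\]
Since $b=p+4\ge6$, this is at most $14p^2(2.5+2.1)\le81p^2$. The second claim follows by applying the Cauchy--Schwarz inequality to $\tr(M\Lambda_\tau f)$.
\end{proof}

Let $\hat\phi_0$ be the empirical characteristic function before corruption, so that $|\hat\phi-\hat\phi_0|\le2\epsilon$. The function $F(z)=-\log\max\{|z|,1/2\}$ is $2$-Lipschitz, and $F(\phi_X)=-\log|\phi_X|$ on $B_\tau$. By the lemma,
\[
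\fro{\hat C_\tau-C_\tau(X)}\le18p\tau^2\big(\|\hat\phi_0-\phi_X\|_\chi+2\epsilon\big).
\]
The norm on the right has mean at most $N^{-1/2}$, and it changes by at most $2/N$ when one snapshot changes. By McDiarmid's inequality, it exceeds its mean by more than $x$ with probability at most $e^{-Nx^2/2}$.\qed

\subsection{Proof of Theorem~\ref{ThRisk}}\label{AppRisk}
We keep the notation of Appendices~\ref{AppStruct} and~\ref{AppEst}. By (\ref{gap}), $\lambda_1\le\tau^2/12$. Taking $c_0\ge1$, we also have $N\ge p$.

\emph{Linearization.} On $B_\tau$ we have $|\phi_X|^2\ge8/9$. If $8/9\le|z_0|^2\le1$, then for all $z\in\C$,
\[
\big|F(z)-F(z_0)+{\rm Re}\big((z-z_0)/z_0\big)\big|\lesssim|z-z_0|^2 .
\]
This follows from Taylor's formula when $|z-z_0|\le1/3$, and from the Lipschitz bound otherwise.

Put $f_n(t)=e^{i\ip{t}{AS(n)}}/\phi_Y(t)$ and $g_n(t)=e^{i\ip{t}{W(n)}}/\phi_W(t)$. They are independent and have mean one. Then
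\[
F(\hat\phi)-F(\phi_X)=-\frac1N\sum_n{\rm Re}(g_n-1)-\frac1N\sum_n{\rm Re}\big((f_n-1)g_n\big)+r,
\]
where $|r|\lesssim|\hat\phi_0-\phi_X|^2+\epsilon$. The fourth moment bound for an average of bounded i.i.d.\ variables gives $\E\|r\|_\chi^2\lesssim N^{-2}+\epsilon^2$. Applying $\Lambda_\tau$, we write
\[
\hat C_\tau-C_\tau(X)=R_1+R_2,\qquad R_1=\frac1N\sum_n\Psi_n,\quad\Psi_n=-\Lambda_\tau{\rm Re}(g_n-1).
\]

\emph{The term $R_2$.} The variables $(f_n-1)g_n$ are i.i.d.\ and centered. Since $1-\psi\le w/2\le4t^H\Sigma t$,
\[
\E|(f_n-1)g_n|^2=\frac{1-|\phi_Y(t)|^2}{|\phi_X(t)|^2}\le5\,t^H\Sigma t .
\]
As $\E\xi\xi^H\preceq I/p$, the average of the right side over $t=\xi/\tau$ is at most $5\tr\Sigma/(p\tau^2)\le q/p$. Lemma~\ref{LemNorm} and $N\ge p$ give
\begin{equation}\label{R2}
\E\fro{R_2}^2\lesssim p^2\tau^4\Big(\frac q{pN}+\frac1{N^2}+\epsilon^2\Big)\lesssim\tau^4\Big(\frac{pq}N+p^2\epsilon^2\Big).
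\end{equation}

\emph{The term $R_1$.} Define $\Psi(x)=-\Lambda_\tau\big(\cos\ip{\cdot}{x}/|\phi_W|^2-1\big)$. Then
\[
\Psi_n=\E[\Psi(W(n)-W')\mid W(n)].
\]
By Lemma~\ref{LemNorm}, $\fro{\Psi(x)}\le20p\tau^2$ for all $x$. So the $\Psi_n$ are centered, i.i.d., and satisfy $\|\Psi_n\|\le20p\tau^2$.

For $U\in\mathcal G$, (\ref{equiv}) gives $\Psi(Ux)=U\Psi(x)U^H$. The vector $W-W'$ has characteristic function $|\phi_W|^2$, so its distribution is $\mathcal G$-invariant. Therefore $\E[\Psi(W-W')^2]$ commutes with $\mathcal G$ and is scalar. Its trace is at most $400p^2\tau^4$. Jensen's inequality, applied to $\|\Psi_nv\|^2$ for each $v$, now gives
\[
\E[\Psi_n^2]\preceq\E[\Psi(W-W')^2]\preceq400p\tau^4I .
\]
In particular,
\begin{equation}\label{R1}
\E\fro{R_1\Pi}^2\le400\,\tau^4pq/N .
\end{equation}

We use the matrix Bernstein inequality \cite{Tropp}. For independent centered Hermitian $p\times p$ matrices with $\|Z_n\|\le R$ and $\|\sum_n\E Z_n^2\|\le v$, it states that
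\[
\Pr\Big(\Big\|\sum_nZ_n\Big\|\ge x\Big)\le2p\exp\Big(-\frac{x^2}{2v+2Rx/3}\Big).
\]
Put $z=N/(p\rho^2)$. Since $\lambda_q\le\tau^2$, there is an absolute $c>0$ such that
\begin{equation}\label{bad}
\Pr(\|R_1\|>\lambda_q/8)\le2pe^{-cz}\le e^{-cz/2}\lesssim p\rho^2/N,
\end{equation}
provided that $c_0\ge2/c$.

\emph{The projector.} The matrices $-\Pi\Delta\Pi$ and $(I-\Pi)\Delta(I-\Pi)$ are positive semidefinite, and each has trace $\fro{\Delta}^2/2$. Splitting $\Delta$ into blocks gives
\[
\tr(R_1\Delta)\le\|R_1\|\,\fro{\Delta}^2+2\fro{R_1\Pi}\fro{\Delta}.
\]
On the event $\|R_1\|\le\lambda_q/8$, inequality (\ref{curv}) with $\gamma=\lambda_q/2$ therefore yields
\[
\fro{\Delta}\le\frac8{\lambda_q}\big(2\fro{R_1\Pi}+\fro{R_2}\big).
\]
Outside this event we use $\fro{\Delta}^2\le2q$. The theorem follows from (\ref{R2})--(\ref{bad}).\qed

\subsection{Proof of Theorem~\ref{ThAdapt}}\label{AppAdapt}
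\emph{Part 1.} Let $\omega(\tau)=\max_{t\in B_\tau}\E\min\{2,\frac12\ip{t}{X-X'}^2\}$. Since $1-\cos z\le\min\{2,z^2/2\}$, the inequality $\omega(\tau)\le1/(3\kappa)$ implies (\ref{scale}). Also,
\[
\min\{2,\tfrac12\ip{t}{X-X'}^2\}\le\ip{t}{Y-Y'}^2+\min\{2,\ip{t}{W-W'}^2\},
\]
so that
\[
\omega(\tau)\le\frac{8\lambda_1+4\sigma^2}{\tau^2}+\frac1{12\kappa}.
\]
Thus $\omega(\tau_0)\le1/(6\kappa)$ for $\tau_0^2=48\kappa(2\lambda_1+\sigma^2)$.

We have $\min\{2,z^2/2\}=\int_0^2\mathbf 1\{|z|>\sqrt{2r}\}\,dr$. Hence $\sup_\tau|\hat\omega(\tau)-\omega(\tau)|$ is at most four times the largest difference between the empirical and true probabilities of a half-space, for the $L$ i.i.d.\ differences. Half-spaces in $\mathbb R^{2p}$ have VC dimension $2p+1$, so this largest difference has mean $\lesssim\sqrt{p/L}$ \cite[Section 8.3]{Vershynin}.

Since $\rho_0\ge\kappa$, we have $N\ge c_1\kappa^2p$. For large $c_1$, McDiarmid's inequality shows that
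\[
\sup_\tau|\hat\omega(\tau)-\omega(\tau)|\le\frac1{12\kappa}
\]
except on an event of probability at most $e^{-cN/\kappa^2}$, where $c>0$ is absolute.

When this bound holds, every $\tau$ with $\hat\omega(\tau)\le1/(4\kappa)$ satisfies (\ref{scale}), and hence $\tau^2\ge4\kappa\lambda_1$. The infimum defining $\hat\tau$ is then positive, and it is attained by continuity. So $\hat\tau$ satisfies (\ref{scale}). Moreover, $\hat\omega(\tau_0)\le1/(4\kappa)$, which gives $\hat\tau\le\tau_0$ and $\hat\tau^2/\lambda_q\le96\rho_0$.

Apply Theorem~\ref{ThRisk} to the remaining $N-2L\ge N/2$ snapshots, conditionally on the first $2L$. The exceptional event adds at most $2qe^{-cN/\kappa^2}\lesssim q\kappa^2/N$ to the risk. This proves part~1.

\emph{Part 2.} Here $\rho_0\le9\sigma^2/\lambda$, so part~1 gives the upper bound with $c_2=81c_1$.

For the lower bound we use the following result of Cai, Ma and Wu \cite{CMW}; see also \cite{VuLei}. Consider $N$ samples of a real Gaussian vector with mean zero and covariance $\Sigma+s^2I$, where $\Sigma$ has rank $q\le p/2$ and its non-zero eigenvalues lie in $[\lambda,2\lambda]$. The minimax squared Frobenius risk for the projector onto the range of $\Sigma$ is at least an absolute constant times
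\[
\min\Big\{q,\ \frac{q(p-q)\,s^2(\lambda+s^2)}{N\lambda^2}\Big\}.
\]
Allowing complex estimates changes this by at most a constant, since an estimate can be replaced by the nearest real projector of rank $q$.

Take $s=\sigma/12$. The noise then has i.i.d.\ entries and, by Chebyshev's inequality, level $\sigma$. The signal satisfies (\ref{kurt}) with $\kappa=3$. These models therefore belong to the class. Under the assumed bound on $N$, the displayed quantity is at least a constant times $\sigma^4pq/(\lambda^2N)$.\qed

\end{document}
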